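\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S_{+}}
\newcommand{\CAT}{\textup{CAT}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator*{\Argmin}{argmin}
\DeclareMathOperator{\Diam}{diam}
\DeclareMathOperator{\Rad}{rad}
\DeclareMathOperator{\Cone}{Cone}
\DeclareMathOperator{\Aff}{Aff}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\title[Ray's theorem in $\CAT(\kappa)$ spaces]
{Ray's theorem in geodesic spaces with curvature bounded above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that a complete $\CAT(1)$ space of diameter at most $\pi/2$
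has the fixed point property for nonexpansive mappings
if and only if its radius is less than $\pi/2$.
We also determine all closed convex subsets of Hilbert spheres
with this property, and we obtain the corresponding theorem
for mappings of resolvent type.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The purpose of this paper is to find a geometric condition
on a complete $\CAT(1)$ space that is both necessary and sufficient
for the existence of fixed points.
A metric space has the \emph{fixed point property}
if each of its nonexpansive self-mappings has a fixed point.
We characterize this property for all complete $\CAT(1)$ spaces
that lie in a closed ball of radius $\pi/2$.
The same condition turns out to govern the mappings of resolvent type
on which proximal point algorithms in such spaces are built.

By the theorems of Browder~\cite{Bro}, G\"ohde~\cite{Goh}, and Kirk~\cite{Kir},
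bounded closed convex subsets of Hilbert spaces have the fixed point property.
In 1980, Ray proved the converse.

\begin{theorem}[\cite{Ray}]
A nonempty closed convex subset of a real Hilbert space
has the fixed point property if and only if it is bounded.
\end{theorem}

Sine~\cite{Sin} shortened the proof, and Kohsaka~\cite{Koh1} showed that
every unbounded closed convex set even carries a firmly nonexpansive mapping
without fixed points.
Esp\'inola and Pi\k{a}tek~\cite{EP} extended Ray's theorem
to a class of $\CAT(0)$ spaces.
In negative curvature the answer changes:
Pi\k{a}tek~\cite[Theorem~4.1]{Pia} proved that
a nonempty closed convex subset of a complete $\CAT(-1)$ space
has the fixed point property exactly when it contains no geodesic ray.

In positive curvature, the basic result is the following sufficient condition,
due to Esp\'inola and Fern\'andez-Le\'on.
Here $\Rad X=\inf_{x\in X}\sup_{y\in X}d(x,y)$.

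\begin{theorem}[\cite{EF}]\label{thm:EF}
A complete $\CAT(1)$ space $X$ with $\Rad X<\pi/2$
has the fixed point property.
\end{theorem}

To our knowledge, no converse has been obtained,
even for subsets of Hilbert spheres.

The question of a converse is raised by the work of
Kimura and Kohsaka~\cite{KK1,KK2,KK3} on \emph{admissible} $\CAT(1)$ spaces,
in which all distances are less than $\pi/2$.
For a proper lower semicontinuous convex function $f$
on an admissible complete $\CAT(1)$ space $X$ and for $\lambda>0$,
they introduced the resolvent
\begin{align*}
 R_{\lambda}x=\Argmin_{y\in X}\bigl\{\lambda f(y)+\tan d(y,x)\sin d(y,x)\bigr\}.
\end{align*}
Writing $C_{\lambda,x}=\cos d(R_\lambda x,x)$,
they proved in~\cite[Lemma~3.1]{KK2} that
\begin{align}
\begin{split}\label{eq:type}
 &\bigl(\lambda C_{\lambda,x}^2(1+C_{\mu,y}^2)C_{\mu,y}
  +\mu C_{\mu,y}^2(1+C_{\lambda,x}^2)C_{\lambda,x}\bigr)
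  \cos d(R_\lambda x,R_\mu y)\\
 &\geq \lambda C_{\lambda,x}^2(1+C_{\mu,y}^2)\cos d(R_\lambda x,y)
  +\mu C_{\mu,y}^2(1+C_{\lambda,x}^2)\cos d(R_\mu y,x)
\end{split}
\end{align}
for all $x,y\in X$ and $\lambda,\mu>0$.
We say that a family $\{R_\lambda\}_{\lambda>0}$ of self-mappings of $X$
is of \emph{resolvent type} if it satisfies~\eqref{eq:type}.
A single mapping that satisfies~\eqref{eq:type} with $\lambda=\mu$
is called \emph{firmly vicinal}~\cite{Koh2}.

In~\cite[Theorems~4.1 and~5.1]{KK3}, inequality~\eqref{eq:type} is used to
characterize the existence of fixed points of the resolvents
by a boundedness condition on either of two modified proximal point algorithms.
The relevant notion is that of a \emph{spherically bounded} sequence $\{x_n\}$,
which means that $\inf_{y\in X}\limsup_n d(y,x_n)<\pi/2$.
Kohsaka obtained a criterion of the same kind for a class of mappings
containing the firmly vicinal ones.

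\begin{theorem}[{\cite[Theorem~4.1]{Koh2}}]\label{thm:Koh}
A firmly vicinal self-mapping $T$ of an admissible complete $\CAT(1)$ space $X$
has a fixed point if and only if, for some $x\in X$,
the sequence $\{T^nx\}$ is spherically bounded and
$\sup_n d(T^{n+1}x,T^nx)<\pi/2$.
\end{theorem}

In~\cite{KK3}, the condition $\Diam X<\pi/2$ is regarded as the counterpart
of boundedness, and admissible spaces are chosen as a setting in which
the existence of solutions can be studied.
This leads one to ask which admissible spaces are bounded
in the sense of Ray's theorem.
The following theorem answers the question.

\begin{theorem}\label{thm:intro}
For a complete $\CAT(1)$ space $X$ with $\Diam X\leq\pi/2$,
the following are equivalent.
\begin{enumerate}
 \item[(i)] $\Rad X<\pi/2$;
 \item[(ii)] $X$ has the fixed point property;
 \item[(iii)] every sequence in $X$ has a $\Delta$-convergent subsequence.
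\end{enumerate}
If $X$ is admissible, then they are also equivalent to
\begin{enumerate}
 \item[(iv)] every firmly vicinal self-mapping of $X$ has a fixed point.
\end{enumerate}
\end{theorem}

Thus Ray's theorem holds in positive curvature with no further
assumption on the space, although it fails in $\CAT(0)$ spaces.
The equivalence of (i) and (ii) is a special case of Theorem~\ref{thm:fpp},
in which the diameter is unrestricted.
That theorem also shows that a closed convex subset $X$ of a Hilbert sphere
has the fixed point property if and only if $X\neq -X$ and
no sequence in $X$ converges weakly to $0$.

The constructions in~\cite{Koh1,Pia} move points in an unbounded direction
and rely on the nonexpansiveness of metric projections.
Our spaces are bounded, and their metric projections need not be nonexpansive.
We use a structure theorem instead.
Fujiwara, Nagano, and Shioya~\cite[Theorem~1.7]{FNS} proved that
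the equalities $\Diam X=\Rad X=\pi/2$ cannot hold in finite dimension,
and noted that they do hold for the positive part $\Sp$
of the unit sphere of $\ell^2$;
see also~\cite[Proposition~1.2 and Example~3.1]{BL}.
We show that every example contains this one, up to an arbitrarily small error.
More precisely, there are nonexpansive mappings $g\colon X\to\Sp$
and $h\colon\Sp\to X$ whose composition $g\circ h$
is as close to the identity as we please.
The main difficulty is to construct $g$.
We do so by passing to spaces of directions infinitely many times,
splitting off one real coordinate each time.
The shift of $\Sp$ can then be transported to $X$.

Section~\ref{sec:pre} collects the facts that we use.
Section~\ref{sec:bar} introduces a barycenter that is nonexpansive
for the spherical Hellinger distance.
The three main results are the structure theorem (Theorem~\ref{thm:coord}),
the characterization of the fixed point property (Theorem~\ref{thm:fpp}),
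and its version for families of resolvent type (Theorem~\ref{thm:res}).
They occupy Sections~\ref{sec:coord}, \ref{sec:fpp}, and~\ref{sec:res}.
Section~\ref{sec:kappa} restates the results for an arbitrary
positive curvature bound.

\section{Preliminaries}
\label{sec:pre}

We write $\N$ for the set of positive integers
and $\delta_y$ for the Dirac measure at $y$.
All metric spaces are nonempty.
For a nonempty subset $A$ of a metric space $X$, we put
\begin{align*}
 \Rad_X A=\inf_{x\in X}\sup_{y\in A}d(x,y)
 \quad\textrm{and}\quad \Rad A=\Rad_A A.
\end{align*}
An orbit of a self-mapping $T$ is a set of the form $\{x,Tx,T^2x,\dots\}$.

In a $\CAT(1)$ space, any two points at distance less than $\pi$
are joined by a geodesic, and geodesic triangles of perimeter less than $2\pi$
are no thicker than their comparison triangles in the unit $2$-sphere.
These geodesics are unique and depend continuously on their endpoints.
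All geodesics are parametrized by arc length.
A subset is \emph{convex} if it contains the geodesic between
any two of its points at distance less than $\pi$.
A nonempty closed convex subset of a complete $\CAT(1)$ space
is again a complete $\CAT(1)$ space.
Our general reference is~\cite{BH}.

The unit sphere $S_H$ of a real Hilbert space $H$, with the metric
$\rho(\xi,\eta)=\arccos\ip{\xi}{\eta}$, is a complete $\CAT(1)$ space.
We denote by $\{e_k\}_{k\in\N}$ the standard basis of $\ell^2$ and put
\begin{align*}
 \Sp=\bigl\{\xi\in\ell^2:\norm{\xi}=1
 \textrm{ and }\xi_k\geq0\textrm{ for all }k\in\N\bigr\}.
\end{align*}
This set always carries the metric $\rho$, unless stated otherwise.

Let $x,y,z$ be points of a $\CAT(1)$ space forming a triangle
of perimeter less than $2\pi$, let $l=d(x,y)$,
and let $\gamma$ be the geodesic from $x$ to $y$.
Comparison with the sphere gives
\begin{align}\label{eq:sine}
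 \cos d(\gamma(t),z)\sin l\geq\cos d(x,z)\sin(l-t)+\cos d(y,z)\sin t
\end{align}
for all $t\in[0,l]$; see~\cite[Corollary~2.2]{KS}.
In particular, the midpoint $m$ of $x$ and $y$ satisfies
\begin{align}\label{eq:mid}
 2\cos(l/2)\cos d(m,z)\geq\cos d(x,z)+\cos d(y,z).
\end{align}
Closed balls of radius at most $\pi/2$ are convex.

Suppose that $\Diam A\leq\pi/2$, and let $K$ be the closed convex hull of $A$.
The closed ball of radius $\pi/2$ about a point of $A$ contains $K$.
Hence the closed ball of radius $\pi/2$ about a point of $K$ contains $A$,
and so it contains $K$.
Since $\Rad_XA\leq\Rad K\leq\Diam K$, we conclude that
\begin{align}\label{eq:hull}
 \Diam A\leq\frac{\pi}{2}\leq\Rad_XA
 \quad\Longrightarrow\quad \Diam K=\Rad K=\frac{\pi}{2}.
\end{align}

The asymptotic center of a sequence $\{x_n\}$ is the set of minimizers
of the function $y\mapsto\limsup_n d(y,x_n)$.
The sequence is \emph{$\Delta$-convergent} to $p$
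if all of its subsequences have asymptotic center $\{p\}$.

\begin{lemma}[{\cite[Proposition~4.1 and Corollary~4.4]{EF}}]\label{lem:EF}
In a complete $\CAT(1)$ space, every spherically bounded sequence
has a one-point asymptotic center and a $\Delta$-convergent subsequence.
\end{lemma}

Let $Z$ be a $\CAT(1)$ space and $p\in Z$.
We put $U_p=\{x\in Z:0<d(p,x)<\pi\}$ and assume that $U_p$ is nonempty.
For $x\in U_p$, let $\sigma_p(x)$ be the initial direction
of the geodesic from $p$ to $x$.
The distance between $\sigma_p(x)$ and $\sigma_p(y)$
is the Alexandrov angle $\angle_p(x,y)$,
which is at most the spherical comparison angle whenever the latter is defined.
We denote by $\Sigma_pZ$ the completion of $\sigma_p(U_p)$.

\begin{lemma}[{\cite[Theorem~II.3.19 and Corollary~II.3.6]{BH}}]\label{lem:dir}
The space $\Sigma_pZ$ is a complete $\CAT(1)$ space.
If $x,y\in U_p$ and $\gamma$ is the geodesic from $p$ to $y$, then
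\begin{align*}
 \lim_{t\downarrow0}\frac{d(\gamma(t),x)-d(p,x)}{t}=-\cos\angle_p(x,y).
\end{align*}
\end{lemma}

We shall need the law of cosines without any restriction on distances.
To state it, we put
\begin{align*}
 c(x,y)=\cos\min\{d(x,y),\pi\}.
\end{align*}

\begin{lemma}\label{lem:cos}
Let $p,x,y$ be points of a $\CAT(1)$ space. If $x,y\in U_p$, then
\begin{align}\label{eq:cos}
 c(x,y)\leq c(p,x)c(p,y)+\sin d(p,x)\sin d(p,y)\cos\angle_p(x,y).
\end{align}
Otherwise, $c(x,y)\leq c(p,x)c(p,y)$.
\end{lemma}

\begin{proof}
Let $x,y\in U_p$ and $s=d(p,x)+d(p,y)$.
If $s+d(x,y)<2\pi$, then~\eqref{eq:cos} is the angle comparison.
If not, then $\pi\leq s<2\pi$ and $d(x,y)\geq2\pi-s$.
Hence $c(x,y)\leq\cos s$, which is at most the right side of~\eqref{eq:cos}.

For the second assertion, we may assume that $x\notin U_p$.
The case $x=p$ is trivial.
If $d(p,x)\geq\pi$, then the triangle inequality gives
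$c(x,y)\leq-c(p,y)=c(p,x)c(p,y)$.
\end{proof}

Inequality~\eqref{eq:cos} shows in particular that $\sigma_p$
is continuous on $U_p$.

The Euclidean cone $\Cone(Z)$ consists of the symbols $rx$
with $r\geq0$ and $x\in Z$, where all the symbols $0x$ are identified
with a single point $0$. We put
\begin{align*}
 \abs{rx}=r,\quad \ip{rx}{sy}=rs\,c(x,y),\quad\textrm{and}\quad
 d(u,v)^2=\abs{u}^2+\abs{v}^2-2\ip{u}{v},
\end{align*}
and we identify $x\in Z$ with $1x$.
Note that $\ip{u}{v}\leq\abs{u}\abs{v}$.
By Berestovskii's theorem, the cone over a complete $\CAT(1)$ space
is a complete $\CAT(0)$ space~\cite[Proposition~I.5.9 and Theorem~II.3.14]{BH}.
For a recent use of this cone in fixed point theory, see~\cite{UL}.

\begin{lemma}[{\cite[Theorem~2.1.12 and Corollary~1.2.5]{Bac}}]\label{lem:cat0}
Let $Y$ be a complete $\CAT(0)$ space and $L$ a nonempty closed convex subset.
Then every $u\in Y$ has a unique nearest point $Qu$ in $L$, and
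\begin{align*}
 d(u,Qu)^2+d(Qu,w)^2\leq d(u,w)^2
\end{align*}
for all $w\in L$. Moreover, all $u,v,u',v'\in Y$ satisfy
\begin{align*}
 d(u,v')^2+d(v,u')^2\leq d(u,v)^2+d(u',v')^2+2d(u,u')d(v,v').
\end{align*}
\end{lemma}

Finally, the Hellinger affinity of two finite measures $\mu$ and $\nu$ is
\begin{align*}
 \Aff(\mu,\nu)=\int\sqrt{\frac{d\mu}{d\theta}\frac{d\nu}{d\theta}}\,d\theta,
\end{align*}
where $\theta$ is any finite measure dominating both.
On probability measures, $\arccos\Aff$ is the spherical Hellinger,
or Fisher--Rao, distance.
The Cauchy--Schwarz inequality in $\R^2$ gives
\begin{align}\label{eq:super}
 \Aff(\mu_1+\mu_2,\nu_1+\nu_2)\geq\Aff(\mu_1,\nu_1)+\Aff(\mu_2,\nu_2).
\end{align}

\section{Barycenters in $\CAT(1)$ spaces}
\label{sec:bar}

In $\CAT(0)$ spaces, the usual barycenter is nonexpansive for the
Wasserstein distance~\cite[Theorem~6.3]{Stu}.
The corresponding estimates in $\CAT(1)$ spaces~\cite{Yok,BBS}
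apply to balls of radius less than $\pi/2$
and have constants depending on the radius.
We need the constant $1$ at radius $\pi/2$.
We obtain it by maximizing the integral of $\log\cos d$
and using the Hellinger distance.

The function $-\log\cos d$ was used to define resolvents by
Kajimura and Kimura~\cite{KaK}, and~\eqref{eq:bar} below is modeled on the
optimality condition for log-optimal portfolios~\cite[Chapter~16]{CT}.
The mere existence of a nonexpansive mapping that sends each $\delta_y$ to $y$
also follows from the extension theorem of Lang and Schroeder~\cite{LS}.
Our proofs use the explicit inequality~\eqref{eq:bar}.

Let $\mathcal P(X)$ be the set of Borel probability measures on $X$
that are concentrated on a closed separable subset.

\begin{theorem}\label{thm:bar}
Let $X$ be a complete $\CAT(1)$ space with $\Diam X\leq\pi/2$.
For each $\mu\in\mathcal P(X)$, there is a unique point $p=b(\mu)$ of $X$
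such that $\cos d(p,\cdot)>0$ $\mu$-almost everywhere and
\begin{align}\label{eq:bar}
 \int\frac{\cos d(w,y)}{\cos d(p,y)}\,d\mu(y)\leq\cos d(w,p)
\end{align}
for all $w\in X$. For all $\mu,\nu\in\mathcal P(X)$ and $y\in X$, we have
\begin{align}
 \cos d\bigl(b(\mu),b(\nu)\bigr)&\geq\Aff(\mu,\nu),\label{eq:hell}\\
 \cos d\bigl(b(\mu),y\bigr)&\geq\sqrt{\mu(\{y\})}.\label{eq:atom}
\end{align}
\end{theorem}

\begin{proof}
We begin with the estimates.
Suppose that $p$ and $q$ have the stated properties for $\mu$ and $\nu$,
respectively.
Let $\varphi$ and $\psi$ be the densities of $\mu$ and $\nu$
with respect to $\theta=\mu+\nu$.
Let $E$ be the set on which both $\cos d(p,\cdot)$ and $\cos d(q,\cdot)$
are positive, and put $r=\cos d(q,\cdot)/\cos d(p,\cdot)$ on $E$.
Since $\varphi\psi=0$ $\theta$-almost everywhere outside $E$, we obtain
\begin{align*}
 \Aff(\mu,\nu)=\int_E\sqrt{\varphi r}\sqrt{\psi/r}\,d\theta
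 \leq\Bigl(\int_Er\,d\mu\Bigr)^{1/2}\Bigl(\int_E\frac{d\nu}{r}\Bigr)^{1/2}
 \leq\cos d(p,q).
\end{align*}
This proves uniqueness and~\eqref{eq:hell}.
Since $b(\delta_y)=y$, it also proves~\eqref{eq:atom}.

Next, we prove existence under the assumption that, for some $o\in X$,
the function $\cos d(o,\cdot)$ is bounded away from $0$
$\mu$-almost everywhere.
Define $\Phi\colon X\to[-\infty,0]$ by
\begin{align*}
 \Phi(x)=\int\log\cos d(x,y)\,d\mu(y).
\end{align*}
Then $\Phi(o)$ is finite, and $\Phi$ is upper semicontinuous by Fatou's lemma.
If $m$ is the midpoint of $x$ and $x'$, then~\eqref{eq:mid} and
the inequality of arithmetic and geometric means yield
\begin{align*}
 \Phi(m)\geq\frac{\Phi(x)+\Phi(x')}{2}-\log\cos\frac{d(x,x')}{2}.
\end{align*}
Every maximizing sequence is therefore a Cauchy sequence,
and $\Phi$ has a maximizer $p$.
As $\Phi(p)$ is finite, $\cos d(p,\cdot)$ is positive $\mu$-almost everywhere.

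Inequality~\eqref{eq:bar} is trivial for $w=p$.
Let $w\neq p$, let $l=d(p,w)$, and let $\gamma$ be the geodesic from $p$ to $w$.
Put $r=\cos d(w,\cdot)/\cos d(p,\cdot)$ and $s(t)=\sin t/\sin(l-t)$
for $0<t<l$. By~\eqref{eq:sine},
\begin{align*}
 0\geq\Phi(\gamma(t))-\Phi(p)
 \geq\log\frac{\sin(l-t)}{\sin l}+\int\log\bigl(1+s(t)r\bigr)\,d\mu.
\end{align*}
We divide by $s(t)$ and let $t\downarrow0$.
The first term on the right then tends to $-\cos l$.
Since $r\geq0$, Fatou's lemma gives $\int r\,d\mu\leq\cos l$,
which is~\eqref{eq:bar}.

It remains to treat an arbitrary $\mu\in\mathcal P(X)$.
Let $\{a_i\}$ be dense in a separable set of full measure,
and let $E_k$ be the union of the closed balls of radius $1$
about $a_1,\dots,a_k$. Then $\mu(E_k)\to1$.
Put $o_1=a_1$, and let $o_{k+1}$ be the midpoint of $o_k$ and $a_{k+1}$.
It follows from~\eqref{eq:mid} by induction that
$\cos d(o_k,\cdot)\geq2^{-k}\cos1$ on $E_k$.
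For large $k$, the normalized restriction $\mu_k$ of $\mu$ to $E_k$
thus has a barycenter $p_k$.
Since $\Aff(\mu_j,\mu_k)=(\mu(E_j)/\mu(E_k))^{1/2}$ for $j\leq k$,
inequality~\eqref{eq:hell} shows that $\{p_k\}$ converges to some $p\in X$.
For all $w\in X$ and all large $k$, we have
\begin{align*}
 \int_{E_k}\frac{\cos d(w,y)}{\cos d(p_k,y)}\,d\mu(y)\leq\cos d(w,p_k).
\end{align*}
By Fatou's lemma with $w=a_i$, the set of points $y$ with
$\cos d(p,y)=0<\cos d(a_i,y)$ is $\mu$-null for each $i$.
Hence $\cos d(p,\cdot)>0$ $\mu$-almost everywhere.
Fatou's lemma with arbitrary $w$ now gives~\eqref{eq:bar}.
\end{proof}

In the space $\Sp$, we have $b\bigl(\sum_k\xi_k^2\delta_{e_k}\bigr)=\xi$
for every $\xi\in\Sp$. Thus~\eqref{eq:hell} is sharp.

\section{Nonexpansive coordinates}
\label{sec:coord}

We call a sequence $\{z_n\}$ in a $\CAT(1)$ space $Z$ \emph{null in $Z$} if
\begin{align*}
 \lim_{n\to\infty}d(x,z_n)=\frac{\pi}{2}
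\end{align*}
for all $x\in Z$. Finitely many terms may be left undefined.
In a Hilbert sphere, the null sequences are those that converge weakly to $0$.

\begin{lemma}\label{lem:null}
Let $K$ be a complete $\CAT(1)$ space with $\Diam K=\Rad K=\pi/2$.
Then $K$ has a separable closed convex subset $C$
that contains a sequence which is null in $C$.
\end{lemma}

\begin{proof}
We construct increasing finite sets $F_n\subset K$,
starting from a one-point set $F_1$.
Suppose that $F_n$ has $N$ elements, and let $p$ be the barycenter
of the uniform probability measure on $F_n$.
Since $\Rad K=\pi/2$, there is $z_n\in K$ with $\cos d(p,z_n)\leq1/(nN)$.
All terms in~\eqref{eq:bar} are nonnegative, so the choice $w=z_n$ gives
\begin{align*}
 0\leq\cos d(x,z_n)\leq N\cos d(p,z_n)\leq\frac1n
\end{align*}
for all $x\in F_n$.
Let $F_{n+1}$ consist of $z_n$, the points of $F_n$,
and the midpoints of all pairs of points of $F_n$.

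The closure $C$ of $\bigcup_nF_n$ is separable.
It is closed under taking midpoints, and hence it is convex.
We have $d(x,z_n)\to\pi/2$ for all $x$ in a dense subset of $C$,
and therefore for all $x\in C$.
\end{proof}

The next lemma is the key step.
The geodesics from a point $p$ to the terms of a null sequence
may all start in the same direction, so that passing to $\Sigma_pZ$
can destroy the sequence.
We show that, for a dense set of points $p$, the sequence remains null.
First variation at a minimizer is used in a similar way in~\cite{LS},
and iterated spaces of directions underlie Kleiner's
notion of dimension~\cite{Kle}.

\begin{lemma}\label{lem:step}
Let $Z$ be a separable complete $\CAT(1)$ space,
$\{z_n\}$ a null sequence in $Z$, $a$ a point of $Z$, and $\varepsilon>0$.
Then there exists $p\in Z$ with $d(p,a)<\varepsilon$ such that
$\Sigma_pZ$ is separable and $\{\sigma_p(z_n)\}$ is null in $\Sigma_pZ$.
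\end{lemma}

\begin{proof}
We may assume that $\varepsilon\leq\pi/6$.
The closed ball $D$ of radius $\varepsilon$ about $a$
is a complete $\CAT(1)$ space of diameter at most $\pi/3$.
Choose a dense sequence $\{x_i\}$ in $D$ with $x_1=a$,
and positive numbers $m_i$ with $\sum_im_i=1$ and $m_1>\cos^2\varepsilon$.
Let $p$ be the barycenter of $\sum_im_i\delta_{x_i}$ in $D$.
By~\eqref{eq:atom}, we have $d(p,a)<\varepsilon$.
Thus every geodesic starting at $p$ stays in $D$ for a short time.
Note also that $z_n\in U_p$ for all large $n$.

Put $I=\{i\in\N:x_i\neq p\}$.
Every element of $\sigma_p(U_p)$ is the direction of a point
of $D\setminus\{p\}$, and $\sigma_p$ is continuous.
Hence $\{\sigma_p(x_i):i\in I\}$ is dense in $\Sigma_pZ$,
and this space is separable.

Fix $n$ with $z_n\in U_p$, and let $\gamma$ be the geodesic from $p$ to $z_n$.
For small $t>0$, we can take $w=\gamma(t)$ in~\eqref{eq:bar}. This gives
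\begin{align*}
 \sum_{i=1}^{\infty}m_i\,
 \frac{\cos d(\gamma(t),x_i)-\cos d(p,x_i)}{t\cos d(p,x_i)}\leq0.
\end{align*}
The $i$th term has absolute value at most $2m_i$,
and it tends to $0$ as $t\downarrow0$ if $i\notin I$.
By Lemma~\ref{lem:dir} and dominated convergence, we obtain
\begin{align}\label{eq:balance}
 \sum_{i\in I}\omega_i\theta_{i,n}\leq0,
\end{align}
where $\omega_i=m_i\tan d(p,x_i)$ and $\theta_{i,n}=\cos\angle_p(x_i,z_n)$.
The numbers $\omega_i$ are positive, summable, and independent of $n$.

For each $i\in I$, inequality~\eqref{eq:cos} gives
\begin{align*}
 \theta_{i,n}\geq
 \frac{c(x_i,z_n)-c(p,x_i)c(p,z_n)}{\sin d(p,x_i)\sin d(p,z_n)}.
\end{align*}
The right side tends to $0$ as $n\to\infty$, because $\{z_n\}$ is null.
So the negative part $\theta_{i,n}^{-}$ tends to $0$ for each $i\in I$.
Using~\eqref{eq:balance} and dominated convergence again, we get
\begin{align*}
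 \sum_{i\in I}\omega_i\abs{\theta_{i,n}}
 =\sum_{i\in I}\omega_i\theta_{i,n}+2\sum_{i\in I}\omega_i\theta_{i,n}^{-}
 \leq2\sum_{i\in I}\omega_i\theta_{i,n}^{-}\to0.
\end{align*}
Therefore $\angle_p(x_i,z_n)\to\pi/2$ for every $i\in I$.
Since the directions $\sigma_p(x_i)$ are dense in $\Sigma_pZ$,
the sequence $\{\sigma_p(z_n)\}$ is null in $\Sigma_pZ$.
\end{proof}

Let $Z$ and $Z'$ be $\CAT(1)$ spaces.
By a \emph{splitting} from $Z$ to $Z'$, we mean a pair of mappings
$\tau\colon\Cone(Z)\to\R$ and $Q\colon\Cone(Z)\to\Cone(Z')$ such that
\begin{align}\label{eq:split}
 \abs{u}^2=\tau(u)^2+\abs{Qu}^2\quad\textrm{and}\quad
 \ip{u}{v}\leq\tau(u)\tau(v)+\ip{Qu}{Qv}
\end{align}
for all $u,v\in\Cone(Z)$. We use splittings of two kinds.

\begin{lemma}\label{lem:split}
Let $Z$ be a complete $\CAT(1)$ space.
\begin{enumerate}
 \item[(i)] If $C$ is a nonempty closed convex subset of $Z$,
 then there is a splitting $(\tau,Q)$ from $Z$ to $C$
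 such that $Qx=x$ for all $x\in C$.
 \item[(ii)] If $p\in Z$ and $U_p$ is nonempty, then the formulas
 \begin{align*}
  \tau(rx)=r\,c(p,x)\quad\textrm{and}\quad
  Q(rx)=\begin{cases}
   \bigl(r\sin d(p,x)\bigr)\sigma_p(x)&(x\in U_p);\\
   0&(x\notin U_p)
  \end{cases}
 \end{align*}
 define a splitting from $Z$ to $\Sigma_pZ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(ii) is a restatement of Lemma~\ref{lem:cos}, so we only prove~(i).
The set $\Cone(C)$ is a complete geodesic subspace
of the $\CAT(0)$ space $\Cone(Z)$, and hence it is closed and convex.
Let $Q$ be the nearest point mapping onto it, and put $\tau(u)=d(u,Qu)$.
Write $Qu=rx$ with $x\in C$.
The function $s\mapsto d(u,sx)^2=\abs{u}^2+s^2-2s\ip{u}{x}$
attains its minimum over $s\geq0$ at $r$.
Thus $r\ip{u}{x}=r^2$, and so $\tau(u)^2=\abs{u}^2-\abs{Qu}^2$.

By the two inequalities of Lemma~\ref{lem:cat0},
\begin{align*}
 \tau(u)^2+\tau(v)^2+2d(Qu,Qv)^2
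 &\leq d(u,Qv)^2+d(v,Qu)^2\\
 &\leq d(u,v)^2+d(Qu,Qv)^2+2\tau(u)\tau(v).
\end{align*}
In other words, $(\tau(u)-\tau(v))^2+d(Qu,Qv)^2\leq d(u,v)^2$.
Expanding the squares gives the inequality in~\eqref{eq:split}.
\end{proof}

We can now prove the first main result.
For a mapping $g$ into $\Sp$, we denote its $k$th coordinate by $g_k$.

\begin{theorem}\label{thm:coord}
Let $X$ be a complete $\CAT(1)$ space,
$K$ a closed convex subset with $\Diam K=\Rad K=\pi/2$,
and $\{\varepsilon_k\}$ a sequence with $0<\varepsilon_k\leq\pi/4$.
Then there exist distinct points $y_1,y_2,\dots$ of $K$ and
a nonexpansive mapping $g\colon X\to\Sp$ with the following properties.
\begin{enumerate}
 \item[(i)] $\rho(g(y_k),e_k)<\varepsilon_k$ for all $k\in\N$.
 \item[(ii)] The mapping $h\colon\Sp\to K$ given by
 $h(\xi)=b\bigl(\sum_k\xi_k^2\delta_{y_k}\bigr)$,
 where $b$ is the barycenter in $K$, is nonexpansive, and
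 \begin{align}\label{eq:gh}
  g_k(h(\xi))\geq\xi_k-\varepsilon_k
 \end{align}
 for all $\xi\in\Sp$ and $k\in\N$.
 \item[(iii)] If $0<\delta<\pi/2$ and $\sum_k\varepsilon_k\leq1-\cos\delta$,
 then all $\xi,\eta\in\Sp$ satisfy
 \begin{align*}
  \rho\bigl(g(h(\xi)),\xi\bigr)\leq\delta\quad\textrm{and}\quad
  \rho(\xi,\eta)-2\delta\leq d\bigl(h(\xi),h(\eta)\bigr)\leq\rho(\xi,\eta).
 \end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:null} provides a separable closed convex set $C\subset K$
and a sequence $\{z_n\}$ that is null in $C$.
For $k=0,1,\dots$, we construct a separable complete $\CAT(1)$ space $Z_k$
and mappings $t_k\colon X\to\R$ and $V_k\colon X\to\Cone(Z_k)$
with the following property:
\begin{enumerate}
 \item[(P$_k$)] for all large $n$, we have $V_kz_n=r_na_n$,
 where $r_n\to1$ and $\{a_n\}$ is null in $Z_k$.
\end{enumerate}
Put $Z_0=C$, and let $(t_0,V_0)$ be the restriction to $X$ of the splitting
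from $X$ to $C$ given by Lemma~\ref{lem:split}(i).
Then (P$_0$) holds, since $V_0z_n=z_n$.

Let $k\geq1$, and suppose that (P$_{k-1}$) holds with $V_{k-1}z_n=r_na_n$.
Choose an index $j$ with $r_j>\cos\varepsilon_k$, and put $y_k=z_j$.
By Lemma~\ref{lem:step}, there is $p\in Z_{k-1}$ so close to $a_j$ that
$r_j\,c(p,a_j)>\cos\varepsilon_k$, and such that
$Z_k=\Sigma_pZ_{k-1}$ is separable and $\{\sigma_p(a_n)\}$ is null in $Z_k$.
By Lemma~\ref{lem:dir}, the space $Z_k$ is a complete $\CAT(1)$ space.
Let $(\tau,Q)$ be the splitting at $p$ given by Lemma~\ref{lem:split}(ii),
and put
\begin{align*}
 t_k=\tau\circ V_{k-1}\quad\textrm{and}\quad V_k=Q\circ V_{k-1}.
\end{align*}
For large $n$, we have $V_kz_n=(r_n\sin d(p,a_n))\sigma_p(a_n)$.
Since $d(p,a_n)\to\pi/2$, property (P$_k$) holds.
By construction,
\begin{align}\label{eq:tk}
 t_k(y_k)>\cos\varepsilon_k.
\end{align}

Applying~\eqref{eq:split} repeatedly, we obtain
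\begin{align*}
 1=\sum_{k=0}^{N}t_k(x)^2+\abs{V_Nx}^2\quad\textrm{and}\quad
 c(x,x')\leq\sum_{k=0}^{N}t_k(x)t_k(x')+\abs{V_Nx}\abs{V_Nx'}
\end{align*}
for all $x,x'\in X$ and $N\in\N$.
In particular, $\abs{V_Nx}$ decreases to a limit $t_\infty(x)$. Define
\begin{align*}
 g_1=\bigl(t_0^2+t_1^2+t_\infty^2\bigr)^{1/2}\quad\textrm{and}\quad
 g_k=\abs{t_k}\quad(k\geq2).
\end{align*}
Letting $N\to\infty$ and using the Cauchy--Schwarz inequality in $\R^3$,
we see that $g(x)\in\Sp$ and
\begin{align}\label{eq:g}
 \ip{g(x)}{g(x')}\geq c(x,x').
\end{align}
Thus $g$ is nonexpansive, and~(i) follows from~\eqref{eq:tk}.
The points $y_k$ are distinct, because $\varepsilon_k\leq\pi/4$
and $\rho(e_k,e_l)=\pi/2$ for $k\neq l$.

We turn to~(ii).
The affinity of $\sum_k\xi_k^2\delta_{y_k}$ and $\sum_k\eta_k^2\delta_{y_k}$
is $\ip{\xi}{\eta}$, so $h$ is nonexpansive by~\eqref{eq:hell}.
By~(i), \eqref{eq:g}, and~\eqref{eq:atom},
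\begin{align*}
 g_k(h(\xi))\geq\ip{g(h(\xi))}{g(y_k)}-\varepsilon_k
 \geq\cos d\bigl(h(\xi),y_k\bigr)-\varepsilon_k\geq\xi_k-\varepsilon_k.
\end{align*}

Finally, under the assumption of~(iii), inequality~\eqref{eq:gh} gives
\begin{align*}
 \ip{g(h(\xi))}{\xi}\geq1-\sum_{k=1}^{\infty}\varepsilon_k\xi_k\geq\cos\delta.
\end{align*}
This is the first assertion of~(iii).
The second follows from it, since $g$ and $h$ are nonexpansive.
\end{proof}

\section{The fixed point property for nonexpansive mappings}
\label{sec:fpp}

Our second main result applies to every complete $\CAT(1)$ space.
Its proof maps the space into a Hilbert sphere and returns by a barycenter,
a scheme familiar from the work of Besson, Courtois, and Gallot~\cite{BCG}
in negative curvature.

\begin{theorem}\label{thm:fpp}
For a complete $\CAT(1)$ space $X$, the following are equivalent.
\begin{enumerate}
 \item[(i)] Every nonempty set $A\subset X$ with $\Diam A\leq\pi/2$
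 satisfies $\Rad_XA<\pi/2$;
 \item[(ii)] every nonexpansive self-mapping of $X$ that has an orbit
 of diameter at most $\pi/2$ has a fixed point.
\end{enumerate}
If there is $o\in X$ such that $d(o,x)\leq\pi/2$ for all $x\in X$,
then these conditions hold if and only if $X$ has the fixed point property.
\end{theorem}

\begin{proof}
That (i) implies (ii) is the usual asymptotic center argument.
If the orbit of $x$ under a nonexpansive mapping $T$
has diameter at most $\pi/2$, then $\{T^nx\}$ is spherically bounded by~(i).
By Lemma~\ref{lem:EF}, its asymptotic center consists of one point $p$.
Since $\limsup_nd(Tp,T^nx)\leq\limsup_nd(p,T^nx)$, we have $Tp=p$.

Now suppose that (i) fails.
By~\eqref{eq:hull}, there is a closed convex set $K\subset X$
with $\Diam K=\Rad K=\pi/2$.
Let $g$ and $h$ be given by Theorem~\ref{thm:coord}
with $\varepsilon_k=2^{-k}$, and let $S$ be the isometric self-mapping of $\Sp$
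given by $S\xi=(0,\xi_1,\xi_2,\dots)$. The mapping
\begin{align}\label{eq:T}
 T=h\circ S\circ g
\end{align}
is nonexpansive and takes its values in $K$.
In particular, the orbit of any point of $K$ has diameter at most $\pi/2$.

Assume that $Tx=x$, and put $\xi=g(x)$.
Then $\xi=g(h(S\xi))$, and~\eqref{eq:gh} yields
\begin{align*}
 \xi_{k+1}\geq\xi_k-2^{-k-1}
\end{align*}
for all $k\in\N$.
Hence $\xi_k\leq\xi_N+2^{-k}$ whenever $N>k$.
Since $\xi_N\to0$, we obtain $\xi_k\leq2^{-k}$ for all $k\in\N$.
This gives $1=\norm{\xi}^2\leq1/3$, which is absurd.
Thus $T$ has no fixed point, and (ii) fails.

For the last assertion, let $T$ be any nonexpansive self-mapping of $X$.
Then $d(T^mo,T^no)\leq d(o,T^{n-m}o)\leq\pi/2$ whenever $m\leq n$.
So the orbit of $o$ has diameter at most $\pi/2$,
and (ii) is the fixed point property.
\end{proof}

The first part of Theorem~\ref{thm:intro} is contained
in the following corollary.

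\begin{corollary}\label{cor:ray}
For a complete $\CAT(1)$ space $X$ with $\Diam X\leq\pi/2$,
the following are equivalent.
\begin{enumerate}
 \item[(i)] $\Rad X<\pi/2$;
 \item[(ii)] $X$ has the fixed point property;
 \item[(iii)] every sequence in $X$ is spherically bounded;
 \item[(iv)] every sequence in $X$ has a $\Delta$-convergent subsequence.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:fpp} shows that (i) and (ii) are equivalent.
Clearly (i) implies (iii), and (iii) implies (iv) by Lemma~\ref{lem:EF}.
If $\Rad X=\pi/2$, then we apply Theorem~\ref{thm:coord}
with $K=X$ and $\varepsilon_k=2^{-k}$. For each $x\in X$,
\begin{align*}
 0\leq\cos d(x,y_k)\leq\ip{g(x)}{g(y_k)}\leq g_k(x)+2^{-k}\to0.
\end{align*}
Every subsequence of $\{y_k\}$ therefore has the whole of $X$
as its asymptotic center, and (iv) fails.
\end{proof}

In Hilbert spheres, Theorem~\ref{thm:fpp} settles the problem
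for all closed convex sets.

\begin{corollary}\label{cor:sphere}
A nonempty closed convex subset $X$ of a Hilbert sphere $S_H$
has the fixed point property if and only if $X\neq-X$
and no sequence in $X$ converges weakly to $0$.
\end{corollary}

\begin{proof}
The set $L=\{rx:r\geq0,\ x\in X\}$ is a closed convex cone in $H$,
and $X=L\cap S_H$.

Suppose that the two conditions hold.
Choose $x_0\in X$ with $-x_0\notin L$,
and let $q$ be the point of $L$ nearest to $-x_0$.
Then $x_0+q$ is a nonzero element of $L$,
and $\ip{x_0+q}{x}\geq0$ for all $x\in L$.
Hence $X$ lies in the closed ball of radius $\pi/2$
about $(x_0+q)/\norm{x_0+q}\in X$.
If condition~(i) of Theorem~\ref{thm:fpp} failed,
then~\eqref{eq:hull} and Lemma~\ref{lem:null} would give a set $C\subset X$
and a sequence $\{z_n\}$ in $C$ with $\ip{x}{z_n}\to0$ for all $x\in C$.
The same would hold for $x$ in the closed linear span of $C$
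and in its orthogonal complement, so $\{z_n\}$ would converge weakly to $0$.
Thus $X$ has the fixed point property by Theorem~\ref{thm:fpp}.

Conversely, if $X=-X$, then $x\mapsto-x$ has no fixed point.
Suppose that a sequence $\{z_k\}$ in $X$ converges weakly to $0$.
After passing to a subsequence, we may assume that
$\abs{\ip{z_k}{z_l}}\leq2^{-l-2}$ whenever $k<l$.
The vectors $w_n=\sum_{k\geq n}2^{n-k}z_k$ belong to $L$
and converge weakly to $0$.
Separating the diagonal terms from the others, we obtain
\begin{align*}
 \ip{w_n}{w_m}\geq\frac43\,2^{n-m}-4\cdot2^{-m-2}\geq\frac56\,2^{n-m}
\end{align*}
whenever $n\leq m$.
Hence the set $A=\{w_n/\norm{w_n}:n\in\N\}$ satisfies
$\Diam A\leq\pi/2\leq\Rad_XA$.
By Theorem~\ref{thm:fpp}, the space $X$ does not have the fixed point property.
\end{proof}

Admissible spaces of radius $\pi/2$ do exist. An example is
\begin{align*}
 X=\{\xi\in\Sp:\xi_{k+1}\geq\xi_k/2\textrm{ for all }k\in\N\}.
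\end{align*}
This closed convex set is admissible, because all but finitely many
coordinates of each of its points are positive.
It is invariant under the shift, so its radius is $\pi/2$
by Theorem~\ref{thm:EF}.

\section{The fixed point property for mappings of resolvent type}
\label{sec:res}

Our third main result is a counterpart of Kohsaka's version~\cite{Koh1}
of Ray's theorem. It completes the proof of Theorem~\ref{thm:intro}.

\begin{theorem}\label{thm:res}
For an admissible complete $\CAT(1)$ space $X$, the following are equivalent.
\begin{enumerate}
 \item[(i)] $\Rad X<\pi/2$;
 \item[(ii)] every firmly vicinal self-mapping of $X$ has a fixed point;
 \item[(iii)] every family of resolvent type on $X$ has a common fixed point.
\end{enumerate}
If $\Rad X=\pi/2$, then there is a family of resolvent type on $X$
none of whose members has a fixed point.
\end{theorem}

\begin{proof}
Assume (i), and let $T$ be firmly vicinal.
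Fix $x_0\in X$, and put $x_n=T^nx_0$ and $C_n=\cos d(x_{n+1},x_n)>0$.
We apply the defining inequality to $x_n$ and $x_{n+1}$
and discard its last term, which is nonnegative. This gives
\begin{align*}
 C_{n+1}^3(1+C_n^2)C_n\geq C_n^2(1-C_{n+1}^4),
\end{align*}
and hence $2C_{n+1}^3\geq C_n(1-C_{n+1}^4)$.
If $C_{n+1}\leq1/2$, it follows that $C_{n+1}\geq C_n$.
Thus $C_n\geq\min\{C_0,1/2\}$ for all $n$,
and so $\sup_nd(x_{n+1},x_n)<\pi/2$.
By~(i), the sequence $\{x_n\}$ is spherically bounded.
Theorem~\ref{thm:Koh} now gives (ii).

Assume (ii), and let $\{R_\lambda\}$ be of resolvent type.
Then $R_1$ has a fixed point $u$.
With $x=y=u$ and $\mu=1$, inequality~\eqref{eq:type}
reduces to $C_{\lambda,u}^2\geq1$.
Hence $R_\lambda u=u$ for all $\lambda>0$, and (iii) holds.

It remains to prove the last assertion, which shows that (iii) implies (i).
Suppose that $\Rad X=\pi/2$.
We apply Theorem~\ref{thm:coord} with $K=X$ and $\varepsilon_k=2^{-k}$, and put
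\begin{align*}
 \nu_z=\sum_{k=1}^{\infty}g_k(z)^2\delta_{y_{k+1}}
\end{align*}
for $z\in X$. By~\eqref{eq:g}, we have
\begin{align}\label{eq:nu}
 \Aff(\nu_z,\nu_{z'})=\ip{g(z)}{g(z')}\geq\cos d(z,z').
\end{align}
The mapping $z\mapsto b(\nu_z)$ is the mapping $T$ in~\eqref{eq:T},
so it has no fixed point.

Define $G\colon X\times X\to\R\cup\{\infty\}$ by
\begin{align*}
 G(z,w)=\sum_{k=1}^{\infty}g_k(z)^2\,
 \frac{\cos d(w,y_{k+1})}{\cos d(z,y_{k+1})}-\cos d(z,w).
\end{align*}
Since $\alpha^2r+\beta^2/r\geq2\alpha\beta$ for $r>0$,
it follows from~\eqref{eq:nu} that
\begin{align}\label{eq:mono}
 G(z,w)+G(w,z)\geq2\ip{g(z)}{g(w)}-2\cos d(z,w)\geq0.
\end{align}
We claim that, for each $x\in X$ and $\lambda>0$, there is $z\in X$ such that
\begin{align}\label{eq:vi}
 \lambda G(z,w)\leq\frac{1+C^2}{C^2}\bigl(C\cos d(z,w)-\cos d(x,w)\bigr)
\end{align}
for all $w\in X$, where $C=\cos d(z,x)$.

To prove the claim, we fix $x$ and put
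$W_tz=b\bigl((1-t)\delta_x+t\nu_z\bigr)$ for $0\leq t<1$.
By~\eqref{eq:hell}, \eqref{eq:super}, and~\eqref{eq:nu},
\begin{align}\label{eq:W}
 \cos d(W_sz,W_tz')\geq\sqrt{(1-s)(1-t)}+\sqrt{st}\,\cos d(z,z').
\end{align}
Taking $s=t$, we see that $W_t$ is $\sqrt t$-Lipschitz
for the complete metric $\sqrt{2-2\cos d}=2\sin(d/2)$.
It therefore has a unique fixed point $z_t$.
By~\eqref{eq:W} again,
\begin{align*}
 \cos d(z_s,z_t)\geq\frac{\sqrt{(1-s)(1-t)}}{1-\sqrt{st}},
\end{align*}
so $z_t$ depends continuously on $t$. Consequently, the function
\begin{align*}
 \Lambda(t)=\frac{t}{1-t}\cdot\frac{1+\cos^2d(z_t,x)}{\cos d(z_t,x)}
\end{align*}
is continuous for $0\leq t<1$.
It satisfies $\Lambda(0)=0$ and $\Lambda(t)\geq2t/(1-t)$.
Let $t$ be the least number with $\Lambda(t)=\lambda$, and put $z=z_t$.
Since $z$ is the barycenter of $(1-t)\delta_x+t\nu_z$,
inequality~\eqref{eq:bar} reads
\begin{align*}
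 tG(z,w)\leq\frac{1-t}{C}\bigl(C\cos d(z,w)-\cos d(x,w)\bigr).
\end{align*}
Multiplying by $(1+C^2)/((1-t)C)$, we obtain~\eqref{eq:vi}.
We define $R_\lambda x$ to be this point $z$.

Let $z=R_\lambda x$ and $z'=R_\mu y$.
We use~\eqref{eq:vi} for $z$ with $w=z'$, and for $z'$ with $w=z$.
Together with~\eqref{eq:mono}, these two inequalities give
\begin{align*}
 0&\leq\frac{1+C_{\lambda,x}^2}{\lambda C_{\lambda,x}^2}
 \bigl(C_{\lambda,x}\cos d(z,z')-\cos d(x,z')\bigr)\\
 &\quad+\frac{1+C_{\mu,y}^2}{\mu C_{\mu,y}^2}
 \bigl(C_{\mu,y}\cos d(z,z')-\cos d(y,z)\bigr).
\end{align*}
After multiplication by $\lambda\mu C_{\lambda,x}^2C_{\mu,y}^2$,
this is~\eqref{eq:type}. So $\{R_\lambda\}$ is of resolvent type.

If $R_\lambda x=x$ for some $\lambda>0$ and $x\in X$,
then~\eqref{eq:vi} gives $G(x,w)\leq0$ for all $w\in X$.
By the uniqueness in Theorem~\ref{thm:bar}, this means that $x=b(\nu_x)$,
which is impossible.
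\end{proof}

The proofs of the ``if'' parts of~\cite[Theorems~4.1(i) and~5.1(i)]{KK3}
produce a fixed point of $R_1$, and they use no property of the resolvents
other than~\eqref{eq:type} to do so.
For the family just constructed, the boundedness conditions in those theorems
therefore fail for every starting point and every choice of parameters
allowed there.

Combining Theorem~\ref{thm:res} with
Corollaries~\ref{cor:ray} and~\ref{cor:sphere} gives the following.

\begin{corollary}
Let $X$ be a nonempty admissible closed convex subset of a Hilbert sphere.
Then every firmly vicinal self-mapping of $X$ has a fixed point
if and only if no sequence in $X$ converges weakly to $0$.
\end{corollary}

\section{Consequences for $\CAT(\kappa)$ spaces with $\kappa>0$}
\label{sec:kappa}

In this section, $\kappa$ is a positive real number,
$D_\kappa=\pi/\sqrt\kappa$, and $(X,d)$ is a complete $\CAT(\kappa)$ space.
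Rescaling the metric does not change the class of nonexpansive mappings,
and $(X,\sqrt\kappa\,d)$ is a complete $\CAT(1)$ space.
Corollary~\ref{cor:ray} and Theorems~\ref{thm:fpp} and~\ref{thm:res}
therefore take the following forms.

\begin{corollary}
If $\Diam X\leq D_\kappa/2$, then $X$ has the fixed point property
if and only if $\Rad X<D_\kappa/2$.
\end{corollary}

\begin{corollary}
Suppose that $X$ is contained in the closed ball of radius $D_\kappa/2$
about one of its points.
Then $X$ has the fixed point property if and only if
every nonempty set $A\subset X$ with $\Diam A\leq D_\kappa/2$
satisfies $\Rad_XA<D_\kappa/2$.
\end{corollary}

\begin{corollary}
Suppose that all distances in $X$ are less than $D_\kappa/2$.
Then every firmly vicinal self-mapping of $(X,\sqrt\kappa\,d)$
has a fixed point if and only if the radius of $(X,d)$
is less than $D_\kappa/2$.
\end{corollary}

\section*{Concluding remarks}

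The bounds $\pi/2$ in our hypotheses cannot be increased.
To see this, let $1<s<2$, and recall that multiplying the metric
of a $\CAT(1)$ space by $s$ gives a $\CAT(1)$ space.

The simplex $\Sp\cap\R^n$ with the metric $s\rho$ has diameter $s\pi/2$
for $n\geq2$.
Its radius is at least $s\arccos(1/\sqrt n)$, which exceeds $\pi/2$
for large $n$. Yet it has the fixed point property by Brouwer's theorem.
So the diameter bound in Corollary~\ref{cor:ray} is sharp.

The space $(\Sp,s\rho)$ lies in a closed ball of radius $s\pi/2$,
and the shift has no fixed point in it.
Yet it satisfies condition~(i) of Theorem~\ref{thm:fpp}.
Otherwise, \eqref{eq:hull} and Lemma~\ref{lem:null} would give a convex set $C$
and a sequence $\{z_n\}$ in $C$ such that
$\ip{x}{z_n}\to\alpha=\cos(\pi/(2s))>0$ for all $x\in C$.
For the midpoint of two distinct points $x,y\in C$, however,
the limit is $2\alpha/\norm{x+y}>\alpha$.
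So the radius bound in the last assertion of Theorem~\ref{thm:fpp}
is sharp as well.

Two questions remain open.
For spaces that do not lie in a ball of radius $\pi/2$,
condition~(i) of Theorem~\ref{thm:fpp} is still necessary for the
fixed point property, but we have no characterization.
We also do not know whether a complete $\CAT(1)$ space with
$\Diam X=\Rad X=\pi/2$ must contain a decreasing sequence
of nonempty closed convex sets with empty intersection.
The proof of Theorem~\ref{thm:coord} works with spaces of directions
and does not require such sets.

\end{document}
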